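\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}_+(T)}
\newcommand{\Vio}{\mathcal{V}(T)}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{On Kernelized Bandits with Constraints:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Zhou and Ji (2022) that bounds the regret and constraint violation of a primal-dual kernelized bandit algorithm under general exploration strategies. We give a short proof in which exploration is handled by one chain of three inequalities and one application of Markov's inequality. The proof needs no set of undersampled distributions, no Azuma--Hoeffding inequality and no duality theorem. We also show that the original statement needs a correction. When the optimal policy is mixed, truncating the estimates can destroy their optimism, and a four-action instance meets all the stated hypotheses but has linear regret. Our proof gives the original bounds whenever the truncation step of the original argument is valid, which covers all three of its algorithms. It also gives them under the unchanged hypotheses if truncation is confined to the dual update. As by-products, the deviation term no longer grows with the horizon, and Thompson sampling no longer requires a deterministic optimal policy.
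\end{abstract}

\section{Introduction}

In a kernelized bandit problem, a learner maximizes an unknown function $f$ in a reproducing kernel Hilbert space (RKHS) from noisy evaluations \citep{srinivas,cg}. \citet{zj} added a second unknown function $g$, a cost whose sum over the horizon should stay small. Their algorithm, CKB, acts greedily on an estimated Lagrangian and adjusts the multiplier by gradient steps. Their main result (Theorem~3.6 of the arXiv version) bounds both regret and constraint violation with high probability, for exploration strategies that are concentrated and are optimistic with constant probability.

\textbf{Motivations.} The only proof of this result that we know is the original one. It defines a set of undersampled distributions, selects the least uncertain member, and bounds from below the probability that the played action belongs to the set. It then applies the Azuma--Hoeffding inequality, and separates violation from regret with two theorems of convex duality. Exploration by upper confidence bounds (UCB), on the other hand, takes a few lines to analyze. This suggests a question:
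\begin{center}
\emph{Can general exploration in CKB be analyzed almost as briefly as UCB?}
\end{center}

\textbf{Contributions.} We show that it can.
\begin{itemize}
\item We prove explicit bounds under a scalar optimism condition: with probability at least $p_3$, the score of the chosen action reaches the optimal value (Theorem~\ref{thm:main}). The complete proof consists of two elementary lemmas (Lemmas~\ref{lem:var} and~\ref{lem:det}) and Section~\ref{sec:proof}. It quotes no external theorem.
\item We show that the statement of Zhou and Ji, read literally, is false (Proposition~\ref{prop:counter}), so we cannot prove it verbatim. The faulty step assumes that optimism averaged over the optimal policy survives truncation. We recover their bounds for their algorithm whenever this step is valid, and with no additional hypothesis when actions are chosen from the untruncated estimates (Corollary~\ref{cor:zj}).
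\item We recover the guarantees for their three concrete algorithms, with the algorithms unchanged. For Thompson sampling (TS), we remove their assumption that the optimal policy is a point mass (Corollary~\ref{cor:alg}).
\end{itemize}

\subsection{Related Work}

The undersampled set used by Zhou and Ji descends from the unsaturated arms of \citet{ag} and \citet{cg}. A second line of work compares the sampled optimal value with a pessimistic value \citep{al,zanette}; see \citet{janz} for a general high-probability theorem for linear bandits. The work closest to ours is \citet{hb}. They take the largest lower confidence bound as a baseline and bound the expected regret of unconstrained linear bandits. Our quantity $b_t$ adapts their baseline to the Lagrangian, and that idea is theirs. Our addition is to place regret, cost estimation error and failures of concentration inside a single exponential moment. The calculation behind this moment is the multiplicative Chernoff argument for adapted sequences \citep{freedman}. \citet{kitamura} also seek a UCB-like analysis of randomized exploration, which they obtain by changing the sampling rule.

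On the constraint side, bounding regret plus a multiple of the violation follows \citet{efroni} and \citet{zj}. The estimate for the multiplier is that of online gradient descent \citep{zinkevich}. Mixing with a Slater point is classical, and Zhou and Ji use it for another purpose in their Section~4. \citet{gs} analyze TS for linear bandits with constraints imposed in every round, which is a different problem.

\section{Problem Formulation and Preliminaries}

In round $t=1,\dots,T$, the learner plays $x_t\in\X\subset\mathbb{R}^d$ and observes $r_t=f(x_t)+\eta_t$ and $c_t=g(x_t)+\xi_t$. Let $\F_t$ be the history through round $t$, including the learner's random draws. We write $\P_t$ and $\E_t$ for probability and expectation given $\F_{t-1}$. As is customary, the maximizers we refer to are assumed to exist, and all quantities to be measurable.

\textbf{Learning Problem.} Let $\pi^*$ maximize $\E_\pi[f]$ over distributions $\pi$ on $\X$ with $\E_\pi[g]\le 0$, and let $v:=\E_{\pi^*}[f]$. Regret and constraint violation are
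\[
\Reg:=\sum_{t=1}^T\bigl(v-f(x_t)\bigr),\qquad \Vio:=\Bigl[\sum_{t=1}^T g(x_t)\Bigr]_+ .
\]
The next two assumptions are those of \citet{zj} and hold throughout.

\begin{assumption}[Slater's condition]\label{ass:slater}
Some distribution $\pi_0$ has $\E_{\pi_0}[g]\le-\delta$, where $0<\delta\le1$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bound}
The kernels $k,\wt k$ are at most $1$ on the diagonal, $\|f\|_{\mathcal H_k}\le B$ and $\|g\|_{\mathcal H_{\wt k}}\le G$. In particular, $|f|\le B$ and $|g|\le G$. The noises $\eta_t$ and $\xi_t$ are i.i.d.\ and sub-Gaussian with parameters $R$ and $\wt R$.
\end{assumption}

\textbf{Gaussian Process Surrogate Model.} Fix $\lambda>0$, and let $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$. The posterior mean and covariance are
\[
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}[r_i]_{i\le t},\qquad
k_t(x,x')=k(x,x')-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x'),
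\]
and $\sigma_t^2(x):=k_t(x,x)\le1$. The information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+K_t/\lambda)$ over all sequences of $t$ actions. Put $S:=\sqrt{2(1+\lambda)T\gamma_T}$. A tilde marks the corresponding objects for $g$. The following bound is standard \citep{srinivas}.

\begin{lemma}\label{lem:var}
We have $\sum_{t\le T}\sigma_{t-1}(x_t)\le\bigl(T\sum_{t\le T}\sigma_{t-1}^2(x_t)\bigr)^{1/2}\le S$, and likewise with tildes.
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz. Successive Schur complements give $\det(I+K_T/\lambda)=\prod_t(1+\sigma_{t-1}^2(x_t)/\lambda)$. Now use $y\le(1+\lambda)\ln(1+y/\lambda)$ for $y\in[0,1]$.
\end{proof}

For concrete algorithms only, we also need the following published confidence bound.

\begin{lemma}[{\citealp[Theorem 2]{cg}}]\label{lem:cg}
Let $\lambda=\wt\lambda=1+2/T$ and $p_1\in(0,1)$, and put
\[
\beta_t=B+R\sqrt{2(\gamma_{t-1}+1+\ln(2/p_1))},\qquad
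\wt\beta_t=G+\wt R\sqrt{2(\wt\gamma_{t-1}+1+\ln(2/p_1))}.
\]
With probability at least $1-p_1$, we have $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ and $|g-\wt\mu_{t-1}|\le\wt\beta_t\wt\sigma_{t-1}$ on $\X$ for all $t\le T$.
\end{lemma}

\section{A Simple Analysis of Constrained Kernelized Bandits}

This section recalls the algorithm and states the guarantees, first for UCB and then for general exploration.

\textbf{Algorithm.} Fix $\rho\ge4B/\delta$ and $V=G\sqrt T/\rho$, and write $\kappa:=B+\rho G$. Starting from $\phi_1=0$, CKB does the following in round $t$.
\begin{enumerate}
\item Obtain estimates $f_t,g_t$ from the exploration strategies.
\item Truncate them: $\bar f_t=\Proj_{[-B,B]}f_t$ and $\bar g_t=\Proj_{[-G,G]}g_t$.
\item Play a maximizer $x_t$ of the score $\hat z_t:=\bar f_t-\phi_t\bar g_t$.
\item Set $\phi_{t+1}=\Proj_{[0,\rho]}\bigl(\phi_t+\bar g_t(x_t)/V\bigr)$ and update both posteriors.
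\end{enumerate}
We write CKB$^\circ$ for the variant that uses $\hat z_t:=f_t-\phi_tg_t$ in step 3 and is otherwise identical.

Let $z_t:=f-\phi_tg$ be the true Lagrangian, which is $\F_{t-1}$-measurable. Feasibility of $\pi^*$ gives
\begin{equation}\label{eq:sup}
\sup_x z_t(x)\ge\E_{\pi^*}[z_t]\ge v .
\end{equation}
Since $|f|\le B$ and $|g|\le G$, we also have, at every point of $\X$,
\begin{equation}\label{eq:between}
\bar f_t\text{ lies between }f\text{ and }f_t,\qquad \bar g_t\text{ lies between }g\text{ and }g_t .
\end{equation}

\subsection{Warm Up: UCB Exploration}

GP-UCB exploration takes $f_t=\mu_{t-1}+\beta_t\sigma_{t-1}$ and $g_t=\wt\mu_{t-1}-\wt\beta_t\wt\sigma_{t-1}$. The following is Theorem~3.3 of \citet{zj} with explicit constants.

\begin{theorem}\label{thm:ucb}
Use the parameters of Lemma~\ref{lem:cg} with $p_1=\alpha$. With probability at least $1-\alpha$, CKB with GP-UCB exploration satisfies
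\[
\Reg\le2\beta_TS+\rho G\sqrt T,\qquad \Vio\le\frac4\rho\beta_TS+4\wt\beta_T\wt S+2G\sqrt T .
\]
\end{theorem}

\subsection{A Scalar Condition for Efficient Explorations}

Given deterministic nonnegative coefficients $c^{(i)}_{f,t},c^{(i)}_{g,t}$, define the events
\begin{align*}
E^{est}_t&:\ |f-\mu_{t-1}|\le c^{(1)}_{f,t}\sigma_{t-1}\ \text{ and }\ |g-\wt\mu_{t-1}|\le c^{(1)}_{g,t}\wt\sigma_{t-1}\ \text{ on }\X,\\
E^{conc}_t&:\ |f_t-\mu_{t-1}|\le c^{(2)}_{f,t}\sigma_{t-1}\ \text{ and }\ |g_t-\wt\mu_{t-1}|\le c^{(2)}_{g,t}\wt\sigma_{t-1}\ \text{ on }\X,\\
E^{anti}_t&:\ \E_{\pi^*}[f_t]\ge\E_{\pi^*}[\mu_{t-1}+c^{(1)}_{f,t}\sigma_{t-1}]\ \text{ and }\ \E_{\pi^*}[g_t]\le\E_{\pi^*}[\wt\mu_{t-1}-c^{(1)}_{g,t}\wt\sigma_{t-1}].
\end{align*}
Note that $E^{est}_t\in\F_{t-1}$. Let $E^{est}:=\bigcap_{t\le T}E^{est}_t$.

\begin{assumption}[Concentration]\label{ass:conc}
We have $\P(E^{est})\ge1-p_1$ and $\P_t(E^{conc}_t)\ge1-p_{2,t}$, for deterministic $p_{2,t}$ with $\sum_{t\le T}p_{2,t}\le C'$. Moreover, $c^{(1)}_{f,t}+c^{(2)}_{f,t}\le c_f$ and $c^{(1)}_{g,t}+c^{(2)}_{g,t}\le c_g$ for all $t\le T$, where $c_f,c_g$ may depend on $T$.
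\end{assumption}

The sufficient condition of \citet{zj} is Assumption~\ref{ass:conc} together with the existence of $p_3,p_4\in(0,1]$ such that
\begin{equation}\label{eq:A}\tag{A}
\P_t(E^{anti}_t)\ge p_3\quad\text{and}\quad 1+\frac{2}{p_3-p_{2,t}}\le\frac1{p_4}\qquad\text{for all }t.
\end{equation}
We work instead with a condition on a single number, the winning score: for some $p_3\in(0,1]$,
\begin{equation}\label{eq:O}\tag{O}
\P_t\bigl(\hat z_t(x_t)\ge v\bigr)\ge p_3\quad\text{on }E^{est}_t,\qquad\text{for all }t.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that CKB or CKB$^\circ$ satisfies Assumption~\ref{ass:conc} and \eqref{eq:O}. Let $\alpha\in(0,1)$ and $L:=2C'+\ln(1/\alpha)$. With probability at least $1-\alpha-p_1$,
\[
\Reg\le\chi\quad\text{and}\quad\Vio\le\frac{2\chi}\rho,\qquad\text{where}\quad
\chi:=\frac6{p_3}\bigl(c_fS+\rho c_g\wt S+\kappa L\bigr)+\rho G\sqrt T .
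\]
\end{theorem}

The bounds stated by Zhou and Ji, at the same confidence level, are $\Reg=O(\Psi)$ and $\Vio=O(\Psi/\rho)$, where
\[
\Psi:=\frac{c_f\sqrt{T\gamma_T}+\rho c_g\sqrt{T\wt\gamma_T}}{p_4}+\rho G\sqrt T+\kappa\,\frac{c_f+\rho c_g}{p_4}\sqrt{2T\ln(1/\alpha)} .
\]
Theorem~\ref{thm:main} replaces the last term by $6\kappa L/p_3$, which has no factor $\sqrt T$. That last term is quadratic in the scale of the rewards, so it presupposes a normalization. We take $c_f+\rho c_g\ge1$. (This is automatic when $B\ge1/4$, because $E^{est}_1$ forces $c_g\ge\delta$.)

\begin{corollary}[The bounds of Zhou and Ji]\label{cor:zj}
Suppose that Assumption~\ref{ass:conc} and \eqref{eq:A} hold, and let $\alpha\in(0,1)$. Then $\Reg=O(\Psi)$ and $\Vio=O(\Psi/\rho)$ with probability at least $1-\alpha-p_1$ in each of the following cases.
\begin{enumerate}
\item[(a)] The algorithm is CKB$^\circ$.
\item[(b)] The algorithm is CKB and, on $E^{est}_t$ for every $t$,
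\begin{equation}\label{eq:trunc}
\P_t\bigl(\E_{\pi^*}[\bar f_t]\ge\E_{\pi^*}[f],\ \E_{\pi^*}[\bar g_t]\le\E_{\pi^*}[g]\bigr)\ge p_3 .
\end{equation}
\end{enumerate}
Condition \eqref{eq:trunc} is automatic if $\pi^*$ is a point mass, or if $f_t-\mu_{t-1}$ and $g_t-\wt\mu_{t-1}$ are random scalar multiples of $\sigma_{t-1}$ and $\wt\sigma_{t-1}$. For $T>(C'/p_3)^2$, the implied constants depend only on $\lambda$ and $\wt\lambda$.
\end{corollary}

\begin{proof}
On $E^{est}_t\cap E^{anti}_t$ we have $\E_{\pi^*}[f_t]\ge v$ and $\E_{\pi^*}[g_t]\le0$. In case (a), this gives $\hat z_t(x_t)\ge\E_{\pi^*}[\hat z_t]\ge v$. In case (b), the event in \eqref{eq:trunc} gives the same inequality. So \eqref{eq:O} holds. In the two special situations, $E^{est}_t\cap E^{anti}_t$ implies that $f_t\ge f$ and $g_t\le g$ hold $\pi^*$-almost everywhere, and \eqref{eq:trunc} follows from \eqref{eq:between}.

It remains to compare $\chi$ with $\Psi$ for $T>(C'/p_3)^2$. Since $Tp_3>C'$, some $p_{2,t}$ is less than $p_3$, and \eqref{eq:A} gives $p_4\le p_3$. Since $\delta\le G$, we have $\rho G\ge4B$, and hence $\kappa C'/p_3\le\frac54\rho G\sqrt T$. If $\ln(1/\alpha)\le T$, then $\ln(1/\alpha)\le\sqrt{T\ln(1/\alpha)}$ and so $\chi=O(\Psi)$. Otherwise $\Psi\ge\kappa T$, and the trivial bounds $\Reg\le2BT$ and $\Vio\le GT$ suffice.
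\end{proof}

\begin{remark}\label{rem:gap}
The original proof uses $E^{anti}_t$ only to assert \eqref{eq:trunc}. This happens in steps (c) and (d) of its lower bound on the probability of playing an undersampled action \citep[Section 8]{zj}. Case (b) therefore covers every situation in which that proof is valid. Section~\ref{sec:counter} shows that \eqref{eq:trunc} cannot simply be deleted from case (b).
\end{remark}

\subsection{Guarantees Under Various Explorations}

Besides GP-UCB, Zhou and Ji study two randomized strategies. In both, $f_t$ and $g_t$ are drawn independently given the past. RandGP-UCB, which builds on \citet{vaswani}, takes $f_t=\mu_{t-1}+Z_t\beta_t\sigma_{t-1}$ with $Z_t$ standard normal. GP-TS draws $f_t$ from the Gaussian process with mean $\mu_{t-1}$ and covariance $\beta_t^2k_{t-1}(\cdot,\cdot)$. The estimate $g_t$ is defined analogously. As in their analysis, $\X$ is finite for GP-TS.

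\begin{corollary}\label{cor:alg}
Use the parameters of Lemma~\ref{lem:cg}. For every $\pi^*$, mixed or not, Theorem~\ref{thm:main} applies to CKB with $c_f=(1+s_T)\beta_T$, $c_g=(1+s_T)\wt\beta_T$ and the following values.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & $s_t$ & $p_3$ & $C'$\\
\midrule
GP-UCB & $1$ & $1$ & $0$\\
RandGP-UCB & $2\sqrt{\ln t}$ & $1/40$ & $4$\\
GP-TS & $2\sqrt{\ln(|\X|t)}$ & $1/40$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Take $c^{(1)}_{f,t}=\beta_t$ and $c^{(2)}_{f,t}=s_t\beta_t$, and similarly for $g$. Lemma~\ref{lem:cg} handles $E^{est}$. For GP-UCB, $E^{conc}_t$ always holds. A standard normal $Z$ satisfies $\P(|Z|>s)\le e^{-s^2/2}$, so a union bound gives $p_{2,t}=2/t^2$ for the other two strategies.

For \eqref{eq:O}, work on $E^{est}_t$ and note that $\P(Z\ge1)^2>1/40$. Under GP-UCB and RandGP-UCB, with conditional probability at least $p_3$ we have $f_t\ge f$ and $g_t\le g$ everywhere. Then \eqref{eq:between} and \eqref{eq:sup} give $\hat z_t(x_t)\ge\sup_xz_t(x)\ge v$. Under GP-TS, let $y_t$ be an $\F_{t-1}$-measurable maximizer of $z_t$. With conditional probability at least $1/40$, we have $f_t(y_t)\ge f(y_t)$ and $g_t(y_t)\le g(y_t)$. Then $\hat z_t(x_t)\ge\hat z_t(y_t)\ge z_t(y_t)\ge v$.
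\end{proof}

\section{A Counterexample for Mixed Optimal Policies}\label{sec:counter}

An estimate can be optimistic on average because one very large value outweighs a pessimistic one. Truncation cuts the large value and keeps the pessimistic one. We now turn this observation into an instance with linear regret.

\begin{proposition}\label{prop:counter}
Let $\lambda,\wt\lambda\in[1,2]$. There are a noiseless instance with four actions and a deterministic exploration strategy such that the following holds for CKB with $\rho=4B/\delta$, every $T\ge160^2$ and every tie-breaking rule. Assumptions~\ref{ass:slater}--\ref{ass:conc} and \eqref{eq:A} are satisfied with $p_1=p_{2,t}=0$, $p_3=1$, $p_4=1/3$ and $c_f=c_g=37$, and $\Psi=O(\sqrt{T\ln T})$ for fixed $\alpha$. Nevertheless, $\Reg\ge T/4$.
\end{proposition}

\begin{proof}
\textbf{Instance.} The estimates are the same in every round:
\begin{center}
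\begin{tabular}{crrrrc}
\toprule
$x$ & $f$ & $g$ & $f_t$ & $g_t$ & $\hat z_t$\\
\midrule
1 & $0.9$ & $0.1$ & $7$ & $1$ & $1-\phi_t$\\
2 & $0.7$ & $-0.1$ & $-1$ & $-7$ & $\phi_t-1$\\
3 & $1$ & $0.5$ & $1$ & $0.5$ & $1-\phi_t/2$\\
4 & $0.5$ & $0$ & $0.5$ & $0$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
Let $e_0,\dots,e_4$ be orthonormal, let $\psi(x)=f(x)e_0+\sqrt{1-f(x)^2}\,e_x$, and let $k(x,x')=\langle\psi(x),\psi(x')\rangle$. Then $k(x,x)=1$, and $f=\langle e_0,\psi(\cdot)\rangle$ has RKHS norm at most $1$. Build $\wt k$ from $g$ in the same way, and take $B=G=1$. Each Gram matrix has rank at most $4$ and trace $T$, so $\gamma_T,\wt\gamma_T\le2\ln(1+T)$.

Action 2 gives $\delta=0.1$, so $\rho=40$. We have $f-g=(0.8,0.8,0.5,0.5)$, and every feasible $\pi$ satisfies $\E_\pi[f]\le\E_\pi[f-g]\le0.8$. Equality holds exactly for the uniform distribution on $\{1,2\}$. This is therefore $\pi^*$, and $v=0.8$.

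\textbf{Regret.} The dual step size is $40/\sqrt T\le1/4$. Round 1 plays action 1 or 3, so $0<\phi_2\le1/4$. Whenever $0<\phi_t\le9/8$, action 3 strictly beats action 1, and action 4 strictly beats action 2. Action 3 is played only if $\phi_t\le1$, and it raises $\phi_t$ by $20/\sqrt T\le1/8$. Action 4 leaves $\phi_t$ unchanged. By induction, $0<\phi_t\le9/8$ for all $t\ge2$. After round 1, action 3 is thus played at most $\sqrt T/16$ times, and action 4 in all other rounds. Hence
\[
\Reg\ge0.3\,T-0.5\,(1+\sqrt T/16)\ge T/4 .
\]

\textbf{Hypotheses.} Fix $x$ and $t\ge0$, and let $a=(K_t+\lambda I)^{-1}k_t(x)$. Expanding the square shows that
\[
\sigma_t^2(x)=\Bigl\|\psi(x)-\sum_{i\le t}a_i\psi(x_i)\Bigr\|^2+\lambda\|a\|^2 .
\]
The $e_0$-coordinate of the vector in the first norm is $f(x)-\mu_t(x)$. So $|f-\mu_t|\le\sigma_t\le1$ and $|\mu_t|\le2$. An action $x\in\{1,2\}$ is played at most once. Let $a'$ be the coefficient of that play, or $0$ if there has been none. The $e_x$-coordinate gives $\sigma_t^2(x)\ge0.19(1-a')^2+a'^2\ge1/16$. The same bounds hold for $g$.

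Take all coefficients $c^{(1)}$ equal to $1$ and all $c^{(2)}$ equal to $36$. We have just shown that $E^{est}$ holds. The event $E^{conc}_t$ holds because the estimates are exact on $\{3,4\}$, while on $\{1,2\}$ we have $|f_t-\mu_{t-1}|\le9\le36\sigma_{t-1}$, and likewise for $g$. Finally, $E^{anti}_t$ holds because $\E_{\pi^*}[f_t]=3$ and $\E_{\pi^*}[g_t]=-3$, whereas $\mu_{t-1}+\sigma_{t-1}\le3$ and $\wt\mu_{t-1}-\wt\sigma_{t-1}\ge-3$.
\end{proof}

\section{Discussion on the Original Method}

Before giving the proofs, we indicate which parts of the earlier argument disappear.

\textbf{Comparison in regret analysis.} The original proof asks which action is played. It relates that action to a least uncertain undersampled distribution, and this relation holds only in conditional expectation. We ask only how large the winning score is. In an accurate round, the score lies above a predictable baseline and within two confidence widths of it, where the width is taken at the action actually played. This holds on each sample path, so the realized widths enter an exponential moment directly. No optimization over distributions is needed, and no two-sided bound on martingale increments. The policy $\pi^*$ enters only through the number $v$, which is why mixed policies cause no difficulty for GP-TS.

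\textbf{Comparison in constraint violation analysis.} The original proof bounds an optimal multiplier and then applies an exact penalty theorem \citep[Theorems 8.42 and 3.60]{beck}. We test the optimality of $\pi^*$ against one explicit feasible distribution. No optimal multiplier appears.

\section{Proof of Theorem~\ref{thm:ucb}}

We start with two deterministic facts that serve both theorems.

\begin{lemma}\label{lem:det}
Every run of CKB or CKB$^\circ$ satisfies
\begin{align}
\sum_{t=1}^T(\phi-\phi_t)\bar g_t(x_t)&\le\rho G\sqrt T\qquad\text{for all }\phi\in[0,\rho],\label{eq:dual}\\
\frac\rho2\,\Vio&\le\Reg+\rho\Vio.\label{eq:mix}
\end{align}
\end{lemma}
\begin{proof}
Projection onto $[0,\rho]$ does not increase the distance to $\phi$, so
\[
(\phi-\phi_t)\bar g_t(x_t)\le\frac V2\bigl[(\phi_t-\phi)^2-(\phi_{t+1}-\phi)^2\bigr]+\frac{G^2}{2V}.
\]
The sum of the right sides is at most $V\rho^2/2+TG^2/(2V)=\rho G\sqrt T$, which proves \eqref{eq:dual}.

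Let $\hat\pi$ be the empirical distribution of $x_1,\dots,x_T$, and let $s=\Vio/T$. Since $\E_{\hat\pi}[g]\le s$, the mixture $(\delta\hat\pi+s\pi_0)/(\delta+s)$ is feasible, so its mean reward is at most $v$. This gives $\delta(\E_{\hat\pi}[f]-v)\le s(v-\E_{\pi_0}[f])\le2Bs$. Hence $-\Reg\le(2B/\delta)\Vio\le\rho\Vio/2$, which is \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
On the event of Lemma~\ref{lem:cg}, \eqref{eq:between} gives $0\le\bar f_t-f\le2\beta_T\sigma_{t-1}$ and $0\le g-\bar g_t\le2\wt\beta_T\wt\sigma_{t-1}$. Thus $\hat z_t\ge z_t$, and $v\le\hat z_t(x_t)$ by \eqref{eq:sup}. For $\phi\in[0,\rho]$, it follows that
\[
v-f(x_t)+\phi g(x_t)\le2\beta_T\sigma_{t-1}(x_t)+2\phi\wt\beta_T\wt\sigma_{t-1}(x_t)+(\phi-\phi_t)\bar g_t(x_t).
\]
Sum over $t$, using Lemma~\ref{lem:var} and \eqref{eq:dual}. The choice $\phi=0$ gives the regret bound. Maximizing over $\phi\in\{0,\rho\}$ gives $\Reg+\rho\Vio\le2\beta_TS+2\rho\wt\beta_T\wt S+\rho G\sqrt T$, and \eqref{eq:mix} yields the violation bound.
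\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Define the loss of round $t$, the confidence width, and the baseline by
\begin{gather*}
\ell_t:=v-z_t(x_t)+\rho\,|g(x_t)-\bar g_t(x_t)|,\\
w_t:=c_f\sigma_{t-1}+\rho c_g\wt\sigma_{t-1},\qquad
b_t:=\sup_x\bigl(z_t(x)-w_t(x)\bigr).
\end{gather*}
We always have $\ell_t\le2B+3\rho G\le3\kappa$. Write $W_t:=w_t(x_t)$ and $I_t:=\mathbf 1\{\hat z_t(x_t)\ge v\}$. The normalized gap $u_t:=\Proj_{[0,1]}\bigl((v-b_t)/(3\kappa)\bigr)$ is $\F_{t-1}$-measurable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{One round.} On $E^{est}_t\cap E^{conc}_t$, the triangle inequality and \eqref{eq:between} give $|\hat z_t-z_t|\le w_t$ and $\rho|g-\bar g_t|\le w_t$, for either algorithm. Since $x_t$ maximizes $\hat z_t$,
\[
b_t\ \le\ \hat z_t(x_t)\ \le\ z_t(x_t)+W_t\ \le\ b_t+2W_t .
\]
The first two inequalities give $\ell_t\le v-b_t+2W_t$. If $I_t=1$, the last two give $v-b_t\le2W_t$. Together with $\ell_t\le3\kappa$, this yields
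\begin{equation}\label{eq:round}
\ell_t\le3\kappa u_t+2W_t\qquad\text{and}\qquad3\kappa u_tI_t\le2W_t .
\end{equation}

\textbf{All rounds.} Let $Y_t:=(p_3\ell_t-6W_t)/(6\kappa)$ on $E^{est}_t$, and $Y_t:=0$ otherwise. Then $Y_t\le1/2$, so $e^{Y_t}\le2$ always. On $E^{est}_t\cap E^{conc}_t$, \eqref{eq:round} gives $Y_t\le p_3u_t/2-u_tI_t$. Using $e^{-y}\le1-y/2$ for $y\in[0,1]$, and then \eqref{eq:O}, we obtain on $E^{est}_t$
\[
\E_t[e^{Y_t}]\le e^{p_3u_t/2}\,\E_t[e^{-u_tI_t}]+2p_{2,t}
\le e^{p_3u_t/2}\Bigl(1-\frac{p_3u_t}2\Bigr)+2p_{2,t}\le1+2p_{2,t}.
\]
Off $E^{est}_t$ the final bound is trivial. By the tower property, $\E[e^{\sum_tY_t}]\le e^{2C'}$. Markov's inequality then gives $\sum_tY_t\le L$ with probability at least $1-\alpha$. With probability at least $1-\alpha-p_1$, the event $E^{est}$ holds as well, and Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\ell_t\le\frac6{p_3}\Bigl(\sum_{t=1}^TW_t+\kappa L\Bigr)\le\frac6{p_3}\bigl(c_fS+\rho c_g\wt S+\kappa L\bigr).
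\end{equation}

\textbf{Regret and constraint violation.} For $\phi\in[0,\rho]$ we have $|\phi-\phi_t|\le\rho$, so
\[
v-f(x_t)+\phi g(x_t)=v-z_t(x_t)+(\phi-\phi_t)g(x_t)\le\ell_t+(\phi-\phi_t)\bar g_t(x_t).
\]
Sum over $t$, apply \eqref{eq:sum} and \eqref{eq:dual}, and maximize over $\phi\in\{0,\rho\}$. The result is $\Reg+\rho\Vio\le\chi$. Hence $\Reg\le\chi$, and $\Vio\le2\chi/\rho$ by \eqref{eq:mix}.
\end{proof}

\section{Conclusion}

The guarantees of CKB under general exploration follow from comparing the winning score with one predictable baseline and taking one exponential moment. The argument also shows what optimism has to mean: it must hold for the score that the algorithm maximizes. Averaged optimism before truncation is not enough for CKB, although it is enough for CKB$^\circ$. GP-UCB, RandGP-UCB and GP-TS all meet the corrected requirement, whether or not the optimal policy is mixed.

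\begin{thebibliography}{99}

\bibitem[Abeille and Lazaric(2017)]{al}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. In \emph{AISTATS}, 2017.

\bibitem[Agrawal and Goyal(2013)]{ag}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. In \emph{ICML}, 2013.

\bibitem[Beck(2017)]{beck}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Chowdhury and Gopalan(2017)]{cg}
S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem[Efroni et~al.(2020)]{efroni}
Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

\bibitem[Freedman(1973)]{freedman}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6), 1973.

\bibitem[Gangrade and Saligrama(2025)]{gs}
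A.~Gangrade and V.~Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

\bibitem[Hamidi and Bayati(2020)]{hb}
N.~Hamidi and M.~Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.

\bibitem[Janz et~al.(2024)]{janz}
D.~Janz, A.~E. Litvak, and Cs.~Szepesv\'ari. Ensemble sampling for linear bandits: small ensembles suffice. In \emph{NeurIPS}, 2024.

\bibitem[Kitamura et~al.(2026)]{kitamura}
T.~Kitamura, S.~Liu, and Cs.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{ICML}, 2010.

\bibitem[Vaswani et~al.(2020)]{vaswani}
S.~Vaswani, A.~Mehrabian, A.~Durand, and B.~Kveton. Old dog learns new tricks: randomized UCB for bandit problems. In \emph{AISTATS}, 2020.

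\bibitem[Zanette et~al.(2020)]{zanette}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. In \emph{AISTATS}, 2020.

\bibitem[Zhou and Ji(2022)]{zj}
X.~Zhou and B.~Ji. On kernelized multi-armed bandits with constraints. In \emph{NeurIPS}, 2022. Statements and numbering refer to arXiv:2203.15589.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
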